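# Smoothing with a Noisy Auxiliary Variable of High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of $E(Z\mid X)$ with the help of an auxiliary vector $Y\in\mathbb R^p$. The regression function is assumed to be a Lipschitz function of the guide $E(Y\mid X)$. The guide has mean square smoothness $s\le1$, its range is an unknown doubling set of low dimension, and the noise in $Y$ is sub-Gaussian. We determine the minimax risk to within a factor $(\log n)^4$, for every noise level and every $p$ above a constant. The upper bound is attained by a polynomial-time estimator tuned from the data. The auxiliary variable can lower the risk by a power of $n$ even when the guide cannot be estimated consistently, and when two-stage smoothers with nonnegative radial kernels gain nothing in rate. To within the same factor, we also find the minimax risk of guided denoising when the guide has no spatial regularity and its noise is Gaussian of known level.

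## 1. INTRODUCTION

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,Z)$, and let $m(x)=E(Z\mid X=x)$. Chen [4] asked how the auxiliary variable $Y$ should be used in estimating $m$. For scalar $Y$ he smoothed $Z$ on $(X,Y)$, smoothed the fitted values on $X$, and obtained a smaller asymptotic risk than that of the Nadaraya–Watson estimator. Other uses of auxiliary variables have since been studied by Efromovich [7], Vapnik and Vashist [17], and Xia and Wainwright [18].

The first stage of Chen's smoother reappeared in image processing as the joint, or cross, bilateral filter [8, 16]. There $g(x)=E(Y\mid X=x)$ is called the guide, and the filter rests on the premise that places with similar guide values have similar responses. In a hyperspectral image or a spatial gene expression experiment, the guide has very many channels, each of them mostly noise. Distances between the observed $Y_i$ then say almost nothing about distances between the $g(X_i)$. We ask how much such an auxiliary variable is worth, and how to use it.

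Suppose that $X\in[0,1)^d$, that $m$ is a Lipschitz function of $g$, and that $g$ is bounded and has smoothness $s\le1$. Suppose also that the range of $g$ is a doubling set of dimension $D<\rho=d/s$, and that the noise in $Y\in\mathbb R^p$ is sub-Gaussian at level $\tau$. Without $Y$, the minimax squared error is of order $n^{-2/(2+\rho)}$. We show that with $Y$, for $p$ above a constant and up to logarithms, it is the smaller of this and

$$
n^{-2/(2+D)}+n^{-2/\rho}+\Big(\frac{\tau^2}{n}\Big)^{2/(2+\rho)}+\Big(\frac{p\tau^4}{n^2}\Big)^{2/(4+\rho+D)}. \tag{1}
$$

For polynomially small $\tau$, a polynomial gain therefore persists until $p\tau^4$ reaches $n^{(\rho-D)/(\rho+2)}$. In contrast, two-stage smoothers with nonnegative radial kernels gain nothing in rate once $p\tau^4$ exceeds a multiple of $(\log n)^3$.

Several earlier results border on (1). Its first term is the rate for noiseless covariates of intrinsic dimension $D$ (Kpotufe [12]). Arias-Castro, Salmon and Willett [2] analyzed filters guided by the noisy response itself or by an oracle. El Karoui [9] described the effect of high-dimensional noise on kernel weights, and Fan and Gu [11] studied regression on covariates that follow a linear factor model.

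The closest results concern Gaussian mixtures (Ndaoud [14]; Even, Giraud and Verzelen [10]). Up to logarithms, $K$ balanced clusters can be recovered from $n$ points when their squared separation exceeds $\tau^2(1+\sqrt{pK/n})$. For $p\ge n$, however, known polynomial-time methods need $\tau^2\min(K\sqrt{p/n},\sqrt p)$, and [10] gives evidence that this gap is unavoidable. The last term of (1) corresponds to the smaller, statistical threshold. Our main step is to reach that threshold in polynomial time on every doubling set, with no separation or balance condition.

The method rests on two facts. Any part of a doubling set is described, up to a small fraction of its variance, by about $\log n$ points. Hence a spectral method applied *inside* a group can reduce the variance of the group by a large factor. Repeated splitting would create too many groups, but group averages are accurate enough to be merged by their pairwise distances, at the cost of only a fixed factor. Alternating the two steps gives a contraction. Splitting and merging go back to Ball and Hall [3], and clustering after a spectral projection to Drineas et al. [6]. Recursive partitions were used for doubling sets by Dasgupta and Freund [5], and for hierarchical networks by Li et al. [13].

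We now define the estimator. Put $L=\lceil\log_2n\rceil$ and divide the sample into three parts of size $\lfloor n/3\rfloor$. To *cluster* a finite metric space will mean to apply the approximation algorithm specified in Section 5. The tuning parameters are $N=2^{jd}\le n$, a power of two $K\le N$, and $\lambda\in\{1,2^{-1},\dots,2^{-L}\}$.

**First stage.** Divide $[0,1)^d$ into $N$ equal cubes. Let $\ell$ be the largest integer such that each cube contains at least $4L\ell$ observations of the first part. In each cube form $4L$ averages of $Y$ over disjoint batches of size $\ell$, taken in order of appearance. This gives $4L$ matrices of size $N\times p$, called *copies*. Start with all cubes in one group. If $\ell\ge1$, repeat the following pair of steps $L$ times, using two new copies $V,V'$ at every step.

- *Split.* For each group, restrict $S=(VV'^T+V'V^T)/2$ to the cubes of the group. Form $F$ by retaining the $L^2$ largest positive eigenvalues, or all positive ones if there are fewer. Cluster the cubes into at most $L^2$ subgroups, using the squared distances $F_{BB}+F_{B'B'}-2F_{BB'}$.

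- *Merge.* For a subgroup $a$ of $N_a$ cubes, let $V_a,V'_a$ be the averages of its rows. For $a\ne b$ put
$$
\delta(a,b)^2=2\langle V_a-V_b,\,V_a'-V_b'\rangle_++\lambda N(N_a^{-1}+N_b^{-1}). \tag{2}
$$
Cluster the subgroups into at most $K$ groups, using multiplicities $N_a$ and the shortest-path metric generated by $\delta$.

**Second stage.** On each final group, average the $Z_i$ of the second part and truncate the result to $[-1,1]$. An empty average is zero.

Collect these estimators for all $(N,K,\lambda)$, together with the truncated regressograms in which each of the $N$ cubes is its own group. The *split-and-merge smoother* $\hat m$ is the one with least squared prediction error on the third part. It takes a number of arithmetic operations polynomial in $n$ and $p$.

Section 2 states the results, Section 3 works out an example, and Section 4 summarizes. Section 5 contains the conditions and all proofs.

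## 2. RISK PROPERTIES OF THE SPLIT-AND-MERGE SMOOTHER

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the law of $X$. A subset of $\mathbb R^p$ is *$A$-doubling* if its intersection with any ball can be covered by at most $A$ balls of half the radius. Subsets inherit this property. A bi-Lipschitz image of a subset of $\mathbb R^k$ is doubling with a constant that does not depend on $p$.

The first theorem uses only the boundedness and noise conditions (C1) and (C2) of Section 5.

**Theorem 2.1.** *Assume (C1) and (C2). Let $N=2^{jd}\le n/L^2$. Let $g^\circ$ be constant on each of the $N$ cubes, with $|g^\circ|\le A$, and suppose that its $K$ distinct values form an $A$-doubling set. Then for every $A$-Lipschitz $f:\mathbb R^p\to\mathbb R$,*

$$
E\|\hat m-m\|^2\le C\Big\{\|m-f\circ g^\circ\|^2+\|g-g^\circ\|^2+L^4\,\frac{K+\tau^2N+\tau^2\sqrt{pKN}}{n}\Big\}. \tag{3}
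$$

*Also, for every $N=2^{jd}\le n$ and every $m^\circ$ constant on the $N$ cubes,*

$$
E\|\hat m-m\|^2\le C\{\|m-m^\circ\|^2+(N+L^3)/n\}. \tag{4}
$$

*Here $C$ depends only on $A$ and $d$.*

Now fix $0<s\le1$ and $0<D<\rho=d/s$. Let $\mathcal P$ be the class of distributions satisfying (C1)–(C5), which is the class described before (1). Put

$$
r_0=n^{-1/(2+\rho)},\qquad
r_1=\max\Big\{n^{-1/(2+D)},\ n^{-1/\rho},\ \Big(\frac{\tau^2}n\Big)^{1/(2+\rho)},\ \Big(\frac{p\tau^4}{n^2}\Big)^{1/(4+\rho+D)}\Big\}.
$$

Below, $A_0$ and $p_0$ depend only on $d,s,D$. The positive constants $c,C$ may also depend on $A$, but never on $n,p,\tau$.

**Theorem 2.2.** *For $A\ge A_0$, $p\ge p_0$, $n\ge3$ and $\tau>0$,*

$$
c\min(r_0,r_1)^2\le\inf_{\tilde m}\sup_{\mathcal P}E\|\tilde m-m\|^2\le\sup_{\mathcal P}E\|\hat m-m\|^2\le CL^4\min(r_0,r_1)^2 .
$$

*Among estimators that do not use $Y$, the minimax risk is of order $r_0^2$.*

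*Remarks.* 1. The auxiliary variable lowers the minimax risk by a power of $n$ if and only if both $\tau$ and $p\tau^4n^{-(\rho-D)/(\rho+2)}$ tend to zero at a polynomial rate.

2. Estimating the $K$ values of $g^\circ$ would cost $\tau^2pK/n$. In (3), the count $pK$ is replaced by its geometric mean with $N$. This is why $Y$ can help when $p\tau^2\ge n$, although even a constant guide in the unit ball cannot then be estimated consistently.

3. The estimator does not use $s,D,A$ or $\tau$. The noise in $Y$ may be non-Gaussian, may vary with $X$, and may be correlated across channels and with $Z$. Products of independent copies make it unnecessary to estimate its covariance. If $Y$ is irrelevant, (4) still holds.

4. Appending $X$ to $Y$ preserves (C2). The upper bounds therefore cover the model $m(x)=f(x,g(x))$ behind the joint bilateral filter, with the graph of $g$ in place of its range.

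We next make the comparison with kernel methods. Call

$$
\tilde m(x)=\sum_k\pi_k(x)\sum_jw_{kj}Z_j \tag{5}
$$

a *radial two-stage smoother* if:

- the weights are nonnegative, with $\sum_k\pi_k(x)\le1$ and $\sum_jw_{kj}\le1$;
- $\pi_k(x)$ depends on the data only through $X_1,\dots,X_n$;
- $w_{kj}$ depends on the data only through $X_1,\dots,X_n$ and $|Y_k-Y_1|,\dots,|Y_k-Y_n|$.

This includes Chen's smoother with nonnegative kernels, radial in $Y$, and any deterministic bandwidths. It also includes nearest neighbor versions.

**Theorem 2.3.** *Let $A\ge A_0$, $\tau\le1$ and $p\tau^4\ge L^3$. For all sufficiently large $n$, every radial two-stage smoother satisfies*

$$
\sup_{\mathcal P}E\|\tilde m-m\|^2\ge c\,r_0^2 .
$$

In guided denoising the response is wanted only at the observed sites, and spatial regularity can be dropped altogether. Suppose that

$$
Y_i=g_i+\tau\xi_i,\qquad Z_i=f(g_i)+\zeta_i,\qquad i=1,\dots,n, \tag{6}
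$$

where all $\xi_i\sim N(0,I_p)$ and $\zeta_i\sim N(0,1)$ are independent. Let $\mathcal G$ consist of all $(f,g_1,\dots,g_n)$ such that $f$ is $A$-Lipschitz, $|f(g_i)|\le1$, $|g_i|\le A$, and the set $\{g_1,\dots,g_n\}$ satisfies the doubling and covering condition (C4). Model (6) is also nonparametric regression on noisy covariates of low intrinsic dimension.

**Theorem 2.4.** *Let $D>0$, and let $A$ and $p$ exceed constants depending on $D$. For $n\ge3$ and $\tau>0$ put*

$$
R=\min\big\{1,\ n^{-2/(2+D)}+\tau^2+(p\tau^4/n)^{2/(4+D)}\big\}.
$$

*Then*

$$
cR\le\inf_{\hat f}\sup_{\mathcal G}\frac1n\sum_iE\{\hat f_i-f(g_i)\}^2\le CL^4R .
$$

*When $A,D,\tau$ are known, the upper bound is attained in polynomial time.*

## 3. AN EXAMPLE

Let $X$ be uniform on the unit square. Let $t(x)\in[0,1]$ be an unobserved quantity that is Hölder continuous of order $1/2$, and let $m$ be a bounded Lipschitz function of $t$. Channel $j$ records $\alpha\gamma_j(t(X))$ plus independent standard normal noise. The $\gamma_j$ are unknown and uniformly bounded, and

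$$
p^{-1}\sum_j\{\gamma_j(t)-\gamma_j(t')\}^2\asymp(t-t')^2 .
$$

After dividing the channels by $\alpha\sqrt p$, we have $\rho=4$, $D=1$ and $\tau^2=1/(p\alpha^2)$. The minimax risk without $Y$ is of order $n^{-1/3}$. By Theorem 2.2, the risk of $\hat m$ is at most

$$
CL^4\big\{n^{-1/2}+(np\alpha^2)^{-1/3}+(n^2p\alpha^4)^{-2/9}\big\}.
$$

When $\alpha=1$, so that each channel is as noisy as the response, $\sqrt n$ channels give the rate $n^{-1/2}$ up to logarithms.

Now take $\alpha^2=n^{-9/8}$ and $p\asymp n^{17/8}$. Since $n\alpha^2\to0$, no single channel can be distinguished from pure noise, even with the whole sample. Also $p\tau^4\asymp n^{1/8}$, so radial two-stage smoothers have maximal risk at least $cn^{-1/3}$ over $\mathcal P$. The maximal risk of $\hat m$ is nevertheless $O(L^4n^{-5/12})$, and the exponent $5/12$ cannot be improved over $\mathcal P$.

## 4. SUMMARY

For a regression function that is Lipschitz in a guide with doubling range, we have found the value of a noisy auxiliary variable of high dimension, up to a factor $(\log n)^4$. A polynomial-time estimator realizes this value by learning which places are alike, without estimating the guide. Radial two-stage smoothers can be worse by a power of $n$.

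We have not determined the exact logarithmic factor, or the rates when the link $f$ has higher smoothness. The estimator was designed for analysis, and its numerical performance has not been studied.

## 5. ASSUMPTIONS AND PROOFS

A random vector $e$ is *$v$-sub-Gaussian* if $E\exp\langle u,e\rangle\le\exp(v|u|^2/2)$ for all $u$. The conditions involve a constant $A\ge1$.

**(C1)** The density of $X$ on $[0,1)^d$ lies between $1/A$ and $A$. Moreover $|m|\le1$, $|g|\le A$ and $\operatorname{Var}(Z\mid X)\le A$.

**(C2)** Given $X$, the vector $Y-g(X)$ is $\tau^2$-sub-Gaussian.

**(C3)** $m=f\circ g$ for an $A$-Lipschitz function $f:\mathbb R^p\to\mathbb R$.

**(C4)** The range of $g$ is $A$-doubling. For every $0<\varepsilon\le1$ it can be covered by at most $A\varepsilon^{-D}$ balls of radius $\varepsilon$.

**(C5)** For every $j\ge0$ there is a function $\bar g$, constant on the dyadic cubes of side $2^{-j}$, with $\|g-\bar g\|\le A2^{-js}$.

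We use the following published result; see Ahmadian et al. [1]. *There are an absolute constant $C_0$ and a polynomial-time algorithm that, given a finite metric space with multiplicities and an integer $k$, selects at most $k$ of its points as centers, so that the sum of squared distances to the nearest center is at most $C_0$ times the minimum.* To cluster is to run this algorithm, after identifying points at distance zero, and to assign each point to a nearest center.

**Lemma 5.1.** *Let $M,H,H'$ be fixed $k\times p$ matrices. Let $U,U'$ be random $k\times p$ matrices whose $2k$ rows are independent and $v$-sub-Gaussian. Put $V=M+H+U$ and $V'=M+H'+U'$. With probability at least $1-n^{-4}$, for all $u\in\mathbb R^k$,*

$$
\big|\langle V^Tu,V'^Tu\rangle-|M^Tu|^2\big|\le\tfrac12|M^Tu|^2+C\big(|H^Tu|^2+|H'^Tu|^2\big)+CvL(k+\sqrt{pk})|u|^2 .
$$

*Proof.* Let $e,e'$ be independent and $v$-sub-Gaussian, and let $\gamma$ be an independent standard normal vector. For $|z|v<1$,

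$$
Ee^{z\langle e,e'\rangle}\le Ee^{z^2v|e|^2/2}=Ee^{z\sqrt v\langle\gamma,e\rangle}\le Ee^{z^2v^2|\gamma|^2/2}=(1-z^2v^2)^{-p/2}.
$$

Hence $P\{|\langle e,e'\rangle|>Cv(t+\sqrt{pt})\}\le2e^{-t}$. This applies to $U^Tu$ and $U'^Tu'$ for unit vectors $u,u'$.

Let $\Pi$ project onto the span of the rows of $M,H,H'$, which has dimension at most $3k$. Union bounds over $1/4$-nets of the unit spheres give, with the stated probability,

$$
\|U\Pi\|_{op}^2+\|U'\Pi\|_{op}^2\le Cv(k+L),\qquad \|UU'^T\|_{op}\le Cv\{k+L+\sqrt{p(k+L)}\}.
$$

Write $x=M^Tu$, $e=U^Tu$ and $y=H^Tu+\Pi e$, and define $e',y'$ likewise. Then

$$
\langle V^Tu,V'^Tu\rangle=\langle x+y,x+y'\rangle+\langle e,e'\rangle-\langle\Pi e,\Pi e'\rangle .
$$

The first term differs from $|x|^2$ by at most $\frac12|x|^2+\frac32(|y|^2+|y'|^2)$. Since $k+L\le2kL$, the lemma follows. ∎

Identify a partition of $\{1,\dots,k\}$ with the orthogonal projection $P$ that averages within its groups. Write $c_G(P)=\operatorname{tr}\{(I-P)G\}$. If $G$ is the Gram matrix of $k$ points, this is their within-group sum of squares.

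**Lemma 5.2.** *Let $G,W$ be positive semidefinite, and let $S$ be symmetric with*

$$
\tfrac12G-W\preceq S\preceq\tfrac32G+W .
$$

*Let $w$ be the sum of the $r$ largest eigenvalues of $W$. Let $P$ be the partition produced from $S$ by the split step, with $r$ in place of $L^2$. Then for every partition $P^*$ into at most $r$ groups,*

$$
c_G(P)\le C\{c_G(P^*)+w\}.
$$

*Proof.* Write $S=S_+-S_-$ for the decomposition into positive and negative parts. Since $S\succeq-W$, the $r$ largest eigenvalues of $S_-$ sum to at most $w$.

Let $R$ project onto $(I-P^*)\operatorname{range}(F)$. It has rank at most $r$, and $R\preceq I-P^*$. Since $F\preceq S+S_-$,

$$
c_F(P^*)=\operatorname{tr}(RF)\le\operatorname{tr}(RS)+w\le\tfrac32c_G(P^*)+2w .
$$

Using a random member of a group as its center, in place of its mean, doubles the expected sum of squares. Hence the clustering algorithm gives $c_F(P)\le2C_0c_F(P^*)$.

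Next let $R'$ project onto $(I-P)\operatorname{range}(P^*)$. It has rank at most $r$, and $I-P-R'\preceq I-P^*$. Thus

$$
c_G(P)\le c_G(P^*)+\operatorname{tr}(R'G)\le c_G(P^*)+2\operatorname{tr}(R'S)+2w .
$$

If $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $S$, then

$$
\operatorname{tr}(R'S)\le c_F(P)+\sum_{r<j\le2r}(\sigma_j)_+ .
$$

By interlacing, $\sigma_{j+r}$ is at most the $j$th eigenvalue of the compression of $S$ to $\ker P^*$. The last sum is therefore at most $\operatorname{tr}(R''S)$ for some projection $R''\preceq I-P^*$ of rank at most $r$. This is at most $\frac32c_G(P^*)+w$. Combining the inequalities proves the lemma. ∎

The next lemma is the contraction argument. For vectors $\mu_1,\dots,\mu_N$ and a partition with group means $\mu_a$, put

$$
\Phi=N^{-1}\sum_a\sum_{B\in a}|\mu_B-\mu_a|^2 .
$$

**Lemma 5.3.** *Let $K\le N\le n$ and $|\mu_B|\le A$. Suppose that the $4L$ copies are identically distributed, with rows $\mu_B+h_B+e_B$, where:*

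- *the pairs $(h_B,e_B)$ are independent over rows and copies;*
- *$h_B$ is an average of $\ell$ independent centered vectors of norm at most $2A$;*
- *given $h_B$, the vector $e_B$ is $v$-sub-Gaussian.*

*Let $\Gamma$ be an $A$-doubling set of at most $K$ points of norm at most $A$, and put*

$$
q=N^{-1}\sum_B\{\operatorname{dist}(\mu_B,\Gamma)^2+E|h_B|^2\}.
$$

*There are $C_1$ and $n_0$, depending only on $A$, such that for $n\ge n_0$ and $\lambda\ge C_1L(\ell^{-1}+v\sqrt p)/N$, the final partition satisfies*

$$
E\Phi\le C\Delta,\qquad \Delta=q+n^{-1}+L^2K\lambda+L^3v\big(1+\sqrt{pK/N}\big).
$$

*Proof.* Consider one round. Let $\Phi,\Phi',\Phi''$ be the values before the split, after it, and after the merge. Each is at most $A^2$, so exceptional events of probability $O(1/n)$ are absorbed in $\Delta$. At each step we condition on the copies already used, which fixes the current partition. Constants denoted by $C$ do not depend on the number $\eta$ introduced next.

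*A good refinement exists.* Fix $\eta=2^{1-i}$ with an integer $i\ge1$, and consider a group $a$. Put $t_j=2^j/\sqrt n$, up to the first $j$ with $t_j\ge2A$. For each $j\ge1$, cover the part of $\Gamma$ within distance $t_j$ of $\mu_a$ by at most $A^i$ balls of radius $2^{-i}t_j$. The centers of these balls, together with $\mu_a$, number at most $CA^iL$. This is at most $L^2$ for large $n$.

Every $z\in\Gamma$ is within $\eta|z-\mu_a|+n^{-1/2}$ of one of these centers. Hence every $\mu_B$ with $B\in a$ is within

$$
2\operatorname{dist}(\mu_B,\Gamma)+\eta|\mu_B-\mu_a|+n^{-1/2}
$$

of one. So the groups can each be divided into at most $L^2$ parts, with total within-part sum of squares at most $3N(4q+\eta^2\Phi+n^{-1})$.

*The split.* In each group apply Lemma 5.1, conditionally on the $h_B$, with $M$ having rows $\mu_B$. It gives the hypothesis of Lemma 5.2 with $G=MM^T$, $r=L^2$ and

$$
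w\le C\sum_{B\in a}(|h_B|^2+|h_B'|^2)+CL^3v(N_a+\sqrt{pN_a}).
$$

There are at most $K$ groups, so $\sum_a\sqrt{N_a}\le\sqrt{KN}$. Summing the conclusion of Lemma 5.2 over the groups gives

$$
E\Phi'\le C\eta^2E\Phi+C\Delta. \tag{7}
$$

*The merge.* The average $h_a$ over a subgroup is a mean of $\ell N_a$ independent centered vectors of norm at most $2A$. By the bounded differences inequality, $|h_a|^2\le CL/(\ell N_a)$ with probability at least $1-n^{-4}$. The same holds for $h'_a$.

Apply Lemma 5.1 with $k=1$ to each difference $V_a-V_b$, whose noise is $v(N_a^{-1}+N_b^{-1})$-sub-Gaussian. If $C_1$ is large enough, then outside an event of probability $O(n^{-2})$, for all $a\neq b$,

$$
|\mu_a-\mu_b|^2\le\delta(a,b)^2\le3|\mu_a-\mu_b|^2+2\lambda N(N_a^{-1}+N_b^{-1}).
$$

By the triangle inequality, the shortest-path metric also lies between $|\mu_a-\mu_b|$ and $\delta(a,b)$.

Put $\psi_a=\operatorname{dist}(\mu_a,\Gamma)^2+\lambda N/N_a$. There are at most $L^2K$ subgroups, so

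$$
N^{-1}\sum_aN_a\psi_a\le2\Phi'+2q+L^2K\lambda .
$$

Classify the subgroups by the point of $\Gamma$ nearest to $\mu_a$. In each class choose $a^*$ with least $\psi_a$. Every other member $a$ of the class has $\delta(a,a^*)^2\le12\psi_a$. This exhibits at most $K$ centers, so the centers $z(a)$ found by the algorithm satisfy

$$
\Phi''\le\Phi'+N^{-1}\sum_aN_a|\mu_a-\mu_{z(a)}|^2\le C(\Phi'+q+L^2K\lambda). \tag{8}
$$

By (7) and (8), a sufficiently small constant $\eta$ gives $E\Phi''\le\frac12E\Phi+C\Delta$. After $L$ rounds the initial value contributes at most $A^2/n$. ∎

**Proof of Theorem 2.1.** The loss is at most 4, so we may assume that $n$ is large.

We first treat the final selection. Condition on the first two parts. For a candidate $\phi$, put $e_\phi=\|\phi-m\|^2$, and let $T_\phi$ be the average of $(Z-\phi(X))^2-(Z-m(X))^2$ over the third part. It has mean $e_\phi$ and variance at most $Ce_\phi/n$. Put

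$$
T=\sum_\phi (T_\phi-e_\phi)^2/(2e_\phi),
$$

with $0/0=0$. There are $O(L^3)$ candidates, so $ET\le CL^3/n$. Also $|T_\phi-e_\phi|\le e_\phi/2+T$ for every $\phi$. Therefore

$$
E\|\hat m-m\|^2\le3\min_\phi Ee_\phi+CL^3/n. \tag{9}
$$

Next fix a partition into at most $K$ groups, and put $n'=\lfloor n/3\rfloor$. A group of probability $\pi$ receives a binomial number $\nu$ of observations of the second part. We have $E(\nu^{-1};\nu>0)\le2/(n'\pi)$ and $\pi P(\nu=0)\le1/n'$. So the second stage has risk at most

$$
\|m-m^\circ\|^2+CK/n \tag{10}
$$

for every $m^\circ$ that is constant on the groups. With (9), this proves (4).

To prove (3), round $K$ up to a power of two, which is still at most $N$. Since $N\le n/L^2$, Chernoff's bound gives $\ell\ge\max\{1,cn/(LN)\}$ with probability at least $1-1/n$. On this event, condition on the cube to which each observation of the first part belongs.

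The hypotheses of Lemma 5.3 then hold with $\mu_B=E\{g(X)\mid X\in B\}$, with $h_B$ the batch average of $g(X_i)-\mu_B$, with $v=\tau^2/\ell$, and with $\Gamma$ the range of $g^\circ$. Moreover $q\le C\|g-g^\circ\|^2$. The condition on $\lambda$ holds if

$$
\lambda\ge\lambda^*=CL^2(1+\tau^2\sqrt p)/n .
$$

If $\lambda^*>1$, then (3) is trivial. Otherwise take a grid value in $[\lambda^*,2\lambda^*]$. Since $K\sqrt p\le\sqrt{pKN}$, the lemma gives

$$
E\Phi\le C\|g-g^\circ\|^2+CL^4(K+\tau^2N+\tau^2\sqrt{pKN})/n .
$$

Finally let $m^\circ=f(\mu_a)$ on the group $a$. Then

$$
\|m-m^\circ\|^2\le C\{\|m-f\circ g^\circ\|^2+\|g-g^\circ\|^2+\Phi\},
$$

and (3) follows from (9) and (10). ∎

All the lower bounds use one family of distributions. Put $\kappa=2^{-d/D}$, choose an integer $k_0$ with $\kappa^{k_0}\le1/3$, and set $p_0=2k_0d$. Write $\mathbb R^p=\mathbb R^{k_0d}\times\mathbb R^{p'}$, so that $p'\ge p/2$.

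Given $0<\varepsilon\le1$, let $K=2^{Jd}$ and $N=2^{J'd}$ be the largest numbers of this form not exceeding $\varepsilon^{-D}$ and $\varepsilon^{-\rho}$ respectively. Then $J\le J'$, $\varepsilon\le\kappa^J$ and $\varepsilon\le2^{-J's}$. Call the dyadic cubes of level $J$ *large* and those of level $J'$ *small*.

Let $b_j(x)\in\{0,1\}^d$ be the vector of $j$th binary digits of $x$. Let $\iota_j$ place a $d$-vector in block $j\bmod k_0$ of $\mathbb R^{k_0d}$. Choose a sign $\omega_B$ for each small cube and a unit vector $\theta_Q\in\mathbb R^{p'}$ for each large cube. For $x\in B\subset Q$ define

$$
g_0(x)=\sum_{j=1}^J\kappa^j\iota_jb_j(x),\qquad g(x)=(g_0(x),\,\varepsilon\omega_B\theta_Q),\qquad m(x)=\varepsilon\omega_B. \tag{11}
$$

Let $X$ be uniform, $Y=g(X)+\tau\xi$ and $Z=m(X)+\zeta$, with independent standard normal noise.

**Lemma 5.4.** *For $A\ge A_0$ these distributions belong to $\mathcal P$. So do those with $g=(g_0,0)$ and $m$ equal to $\varepsilon$ or $-\varepsilon$ on each large cube.*

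*Proof.* Suppose that the digits of $x$ and $x'$ first differ at $j\le J$. In some coordinate, $g_0(x)$ and $g_0(x')$ differ by at least $\kappa^j(1-\sum_{i\ge1}3^{-i})\ge\varepsilon/2$. Thus distinct values of $g$ are at least $\varepsilon/2$ apart, and $g(x)$ determines $m(x)$. The resulting function is 4-Lipschitz on the range of $g$ and extends to $\mathbb R^p$ with the same constant. This gives (C3). Conditions (C1) and (C2) are immediate.

The range lies within $\varepsilon$ of $\mathbb R^{k_0d}\times\{0\}$, and has at most two points above each value of $g_0$. A ball of radius $t<4\varepsilon$ therefore contains a bounded number of its points. For $t\ge4\varepsilon$, cover the projection of the ball on $\mathbb R^{k_0d}$ by a bounded number of balls of radius $t/4$, and enlarge them to radius $t/2$. Hence the range is doubling.

On a cube of level $j\le J$, the function $g$ varies by at most $C\kappa^j$, and there are $\kappa^{-jD}$ such cubes. The whole range has at most $2\kappa^{-JD}$ points. These two facts give the covering bound in (C4).

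Finally, $\kappa\le2^{-s}$ because $D<\rho$. On a cube of level $j<J'$, the function $g$ varies by at most $C\kappa^j+2\varepsilon\le C2^{-js}$. On cubes of level $j\ge J'$ it is constant. This gives (C5). ∎

**Lemma 5.5.** *Let $\omega$ be a uniform sign, and let $\theta$ be independent of it and uniform on $\{\pm p'^{-1/2}\}^{p'}$. Suppose that we observe $\varepsilon\omega+\zeta$ and $\varepsilon\omega\theta+\tau\xi$ each $n_1$ times, and $\varepsilon\theta+\tau\xi$ a further $n_2$ times, always with independent standard normal noise. Every estimator satisfies*

$$
E(\hat\omega-\omega)^2\ge1-n_1\varepsilon^2-8\min\Big\{\frac{n_1\varepsilon^2}{\tau^2},\ \frac{n_1n_2\varepsilon^4}{p'\tau^4}\Big\}.
$$

*If only the scalar observations are used, the last term may be omitted.*

*Proof.* Let $P_\pm$ be the densities of the data given $\omega=\pm1$. Put

$$
\mathsf H^2=\int(\sqrt{P_+}-\sqrt{P_-})^2,\qquad \mathsf T=\int\frac{(P_+-P_-)^2}{P_++P_-}.
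$$

Then $\mathsf H^2\le\mathsf T\le2\mathsf H^2$, and the Bayes risk is $1-\mathsf T/2\ge1-\mathsf H^2$. Given $\omega$, the scalar data and the $p'$ coordinates of the vector data are independent, and $\mathsf H^2$ is subadditive over them. The scalar data contribute at most $n_1\varepsilon^2$.

One coordinate reduces by sufficiency to a pair $(S_1,S_2)$ of unit-variance normal variables with means $(\omega\beta_1\chi,\beta_2\chi)$. Here $\chi$ is a uniform sign and $\beta_i^2=n_i\varepsilon^2/(p'\tau^2)$. Relative to the product of its marginals, which does not depend on $\omega$, the pair has density

$$
1+\omega\tanh(\beta_1S_1)\tanh(\beta_2S_2).
$$

Also $E\tanh^2(\beta_iS_i)\le\min\{1,\beta_i^2(1+\beta_i^2)\}\le\min(1,2\beta_i^2)$. So for this coordinate

$$
\mathsf T=2E\tanh^2(\beta_1S_1)\,E\tanh^2(\beta_2S_2)\le8\beta_1^2\min(1,\beta_2^2).
$$

Summing over the $p'$ coordinates completes the proof. ∎

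**Proof of Theorem 2.2.** *Upper bound.* By (C3) and (C5), the function $f\circ\bar g$ is constant on $N$ cubes and lies within $A^2N^{-1/\rho}$ of $m$. With $N\asymp r_0^{-\rho}$, (10) shows that a regressogram has risk $O(r_0^2)$. By (4), so does $\hat m$.

Suppose now that $\varepsilon=r_1\le r_0$ and that $n$ is large. Let $N=2^{jd}$ be largest subject to $N\le\min(\varepsilon^{-\rho},n/L^2)$. Since $\varepsilon^{-\rho}\le n$ and $\rho\ge1$, we have $N^{-2/\rho}\le CL^4\varepsilon^2$.

By (C4), the range of $g$ contains a $2\varepsilon$-net $\Gamma$ of at most $A\varepsilon^{-D}$ points, and $\Gamma$ is $A$-doubling. On each cube let $g^\circ$ be a point of $\Gamma$ nearest to $\bar g$. Then $|g-g^\circ|\le2|g-\bar g|+2\varepsilon$, so the first two terms of (3) are $O(L^4\varepsilon^2)$. By the definition of $r_1$, each of $K/n$, $\tau^2N/n$ and $\tau^2\sqrt{pKN}/n$ is $O(\varepsilon^2)$. The upper bound follows.

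*Lower bound.* We use Assouad's method. In (11), let all $\omega_B$ and $\theta_Q$ be independent and distributed as in Lemma 5.5. Fix $B\subset Q$, and condition on the design and on all signs other than $\omega_B$. Observations outside $Q$ are then irrelevant to $\omega_B$. After the known signs are removed, Lemma 5.5 applies, with $n_1$ and $n_2$ the numbers of observations in $B$ and $Q\setminus B$.

We have $En_1=n/N\le Cn\varepsilon^\rho$ and $En_1n_2\le n^2/(NK)\le Cn^2\varepsilon^{\rho+D}$. Hence the Bayes risk for $\omega_B$ is at least

$$
1-Cn\varepsilon^{2+\rho}-C\min\Big\{\frac{n\varepsilon^{2+\rho}}{\tau^2},\ \frac{n^2\varepsilon^{4+\rho+D}}{p\tau^4}\Big\}.
$$

It is also at least $P(n_1=0)\ge1-Cn\varepsilon^\rho$.

Let $t$ be any of the last three terms in $r_1$, and take $\varepsilon=c\min(r_0,t)$ with $c$ small. One of the two bounds is then at least $1/2$. So every estimator has average squared error at least $\varepsilon^2/2$ at every $x$. For estimators that do not use $Y$, the same argument works with $\varepsilon=cr_0$.

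For the first term of $r_1$, use the second family in Lemma 5.4 with independent uniform signs. There $Y$ carries no information on the signs, and each sign has Bayes risk at least $1-n\varepsilon^2/K$. This is at least $1/2$ for $\varepsilon=cn^{-1/(2+D)}$. ∎

**Proof of Theorem 2.3.** The hypotheses give $p\ge L^3$, so $p\ge p_0$ for large $n$. Use (11) with $\varepsilon=r_0$, independent uniform signs, and all $\theta_Q$ equal to a fixed unit vector $\theta$. Then $n/N\asymp\varepsilon^{-2}$. With probability tending to one, every small cube $B$ contains $n_B\le C\varepsilon^{-2}$ observations. Fix such a design and an index $k$.

Given $Y_k$ and the signs, the variables $|Y_j-Y_k|^2/\tau^2$, $j\ne k$, are independent and noncentral chi-square. We may represent them as central chi-square variables with $p+2I_j$ degrees of freedom, where the $I_j$ are independent Poisson variables with means $|g(X_j)-Y_k|^2/(2\tau^2)$. Let $\mathcal F_k$ be generated by the design, $Y_k$, the $I_j$ and these distances. The weights $w_{kj}$ are $\mathcal F_k$-measurable.

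The likelihood factorizes over small cubes, so the signs are independent given $\mathcal F_k$. If $X_k\notin B$ and $n_B\ge1$, then $E(\omega_B\mid\mathcal F_k)=\tanh(\Lambda_B/2)$, where

$$
\Lambda_B=I_B\log\frac{\nu_+}{\nu_-}-(\nu_+-\nu_-),\qquad I_B=\sum_{X_j\in B}I_j,\qquad \nu_\pm=\frac{n_B|(g_0(B),\pm\varepsilon\theta)-Y_k|^2}{2\tau^2}.
$$

For empty cubes the posterior mean is zero.

Since $\tau\le1$, we have $\tau\sqrt p\ge L^{3/2}$. So with probability tending to one, $|Y_k|\ge\tau\sqrt p/2$ and $|\langle(0,\theta),Y_k\rangle|\le1+\sqrt L$. On this event, for every nonempty $B$,

$$
\nu_\pm\ge cn_Bp\ge L,\qquad \frac{(\nu_+-\nu_-)^2}{\min(\nu_+,\nu_-)}\le\frac{Cn_B\varepsilon^2L}{p\tau^4}\le\frac C{L^2}.
$$

Poisson tail bounds give $|I_B-\nu_{\omega_B}|\le C\sqrt{\nu_{\omega_B}L}$ for all these $B$, with probability tending to one. It follows that $|\Lambda_B|\le CL^{-1/2}$. Thus

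$$
\eta_k=\max_{B\not\ni X_k}|E(\omega_B\mid\mathcal F_k)|
$$

has conditional expectation $o(1)$, uniformly in $k$ and in the designs considered.

Now fix $x$ in a small cube $B_0$. Write (5) as $\sum_jW_jZ_j$, and put $W=\sum_{X_j\in B_0}W_j$. If $B\ne B_0$, at least one of these two cubes does not contain $X_k$, so $|E(\omega_B\omega_{B_0}\mid\mathcal F_k)|\le\eta_k$. The weights are nonnegative and independent of the response noise. Therefore

$$
E\{\omega_{B_0}\tilde m(x)\}\le\varepsilon\Big\{EW+E\sum_k\pi_k(x)\eta_k\Big\}=\varepsilon\{EW+o(1)\}.
$$

If $EW\le1/2$, the mean squared error at $x$ is at least $\varepsilon^2/16$ for large $n$. If $EW>1/2$, the response noise alone contributes

$$
E\sum_jW_j^2\ge\frac{(EW)^2}{En_{B_0}}\ge\frac N{4n}\ge c\varepsilon^2
$$

by the Cauchy–Schwarz inequality. Integrating over $x$ completes the proof. ∎

**Proof of Theorem 2.4.** *Upper bound.* Put $\varepsilon=\max\{n^{-1/(2+D)},\tau,(p\tau^4/n)^{1/(4+D)}\}$. If $\varepsilon>1$, use the zero estimator.

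Otherwise create copies by Gaussian randomization, as in Nemirovski [15]. For each $i$ draw independent $\gamma_{i1},\dots,\gamma_{i,4L}\sim N(0,4L\tau^2I_p)$, with mean $\bar\gamma_i$. The vectors $Y_i+\gamma_{it}-\bar\gamma_i$ are independent, with law $N(g_i,4L\tau^2I_p)$.

Run the first stage with the $n$ sites in place of the cubes, with $K=\min(n,\lfloor A\varepsilon^{-D}\rfloor)$, and with the smallest $\lambda$ allowed by Lemma 5.3. Apply that lemma with $N=n$, $\mu_i=g_i$, $h_i=0$, $\ell=1$, $v=4L\tau^2$, and $\Gamma$ a $2\varepsilon$-net of at most $K$ points in $\{g_i\}$. For large $n$ it gives

$$
E\Phi\le C\varepsilon^2+CL^4\big(K/n+\tau^2+\tau^2\sqrt{pK/n}\big)\le CL^4\varepsilon^2 .
$$

The partition is independent of the $\zeta_i$. Averaging the $Z_i$ within its groups therefore has risk at most $A^2E\Phi+K/n\le CL^4R$. For bounded $n$, the zero estimator suffices.

*Lower bound.* Use (11) with $d=1$. Distribute the $n$ sites as evenly as possible among the $K$ large cubes, and give each site its own sign. The proof of Lemma 5.4 shows that these parameters belong to $\mathcal G$.

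Lemma 5.5 applies to each site, with $n_1=1$ and $n_2\le n/K$. The Bayes risk of its sign is at least

$$
1-\varepsilon^2-C\min\{\varepsilon^2/\tau^2,\ n\varepsilon^{4+D}/(p\tau^4)\}.
$$

This is at least $1/2$ for $\varepsilon=c\min(1,\tau)$, and also for $\varepsilon=c\min\{1,(p\tau^4/n)^{1/(4+D)}\}$.

Finally take the guide $(g_0,0)$ and one sign for each large cube. Each sign has Bayes risk at least $1-(n/K+1)\varepsilon^2$, which is at least $1/2$ for $\varepsilon=cn^{-1/(2+D)}$. In all three cases the average loss is at least $\varepsilon^2/2$, and the lower bound follows. ∎
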